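\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[Theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\Grad}{\textup{\textsc{Grad}}}
\newcommand{\prog}{\operatorname{prog}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\mom}{\mathbf{m}}

\title{A Short Proof of the Optimal Rate for\\ Stochastic Non-smooth Non-convex Optimization}
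\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Cutkosky, Mehta and Orabona that finding a $(\delta,\epsilon)$-stationary point of a non-smooth, non-convex objective costs $\Theta(\epsilon^{-3}\delta^{-1})$ stochastic gradients. For the upper bound, a one-line energy inequality takes the place of the reduction to online learning and the regret analysis behind it. For the lower bound, we use a new hard function whose secrets are random coordinate vectors. A union bound then handles all randomized algorithms, with no random rotation, concentration of measure, or separate treatment of large queries. Both bounds hold under the original hypotheses.
\end{abstract}

\section{Introduction}

The losses used to train neural networks are non-convex, are often non-smooth, and are observed through noisy gradients. For smooth losses, the basic guarantee has a proof that fits in a few lines: a gradient step decreases the objective unless the gradient is small, and the decreases telescope \citep{ghadimi}. One would like an equally direct account of the non-smooth case.

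Without smoothness, points with small gradient cannot be found efficiently, or even approached \citep{ks}. The usual substitute, introduced by \citet{goldstein} and given its first finite-time analysis by \citet{zhang}, is a \emph{$(\delta,\epsilon)$-stationary point}: some average of gradients taken within distance $\delta$ of the point has norm at most $\epsilon$. \citet{cmo} determined the stochastic complexity of this task. If the initial suboptimality is at most $\gamma$ and the stochastic gradients have second moment at most $G^2$, the number of gradients needed is
\[
\Theta\!\left(\frac{G^2\gamma}{\delta\epsilon^3}\right),
\]
where the lower bound applies for $G\gtrsim\sqrt{\epsilon\gamma/\delta}$.

Each half of their proof relies on another theory. The upper bound converts the problem into online learning with shifting comparators, and then invokes a regret bound for projected online gradient descent. The lower bound reduces to smooth optimization. It imports five lemmas from \citet{arjevani} and reworks two more in order to make the hard function Lipschitz.

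In this paper we prove both halves from first principles. Our contributions are the following.
\begin{itemize}
\item \textbf{Upper bound} (Section~\ref{sec:upper}). We prove a descent inequality for $T$ steps of a momentum method, and telescope it as in the smooth case. The key step is $b-a\le (b^2-a^2)/(2a)$ for $a>0$. The argument has no regret decomposition, comparator sequence or projection. It yields Corollary~9 of \citet{cmo}, with slightly smaller constants.
\item \textbf{Lower bound} (Section~\ref{sec:lower}). We write down a function that is Lipschitz by construction, and on which a query can test only one guess for each of its secrets. A gradient computation and a union bound then yield Theorem~18 of \citet{cmo}, for arbitrary randomized algorithms.
\end{itemize}

\section{Definitions and Setup}

We keep the setting of \citet{cmo}. The objective $F:\Hil\to\R$ is a differentiable function on a real Hilbert space, and the initial point satisfies $F(\bx_0)-\inf F\le\gamma$. A query at $\bx$ returns $\Grad(\bx,\bz)$, where $\bz$ is a fresh independent sample and $\E[\Grad(\bx,\bz)]=\nabla F(\bx)$. Function values are not available. The parameters $\gamma,G,\delta,\epsilon$ are positive throughout.

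\begin{Definition}
$F$ is \textbf{well-behaved} if $F(\by)-F(\bx)=\int_0^1\langle\nabla F(\bx+s(\by-\bx)),\by-\bx\rangle\,\mathrm{d}s$ for all $\bx,\by$.
\end{Definition}

Every differentiable, locally Lipschitz function is well-behaved. In probabilistic terms, the definition says that
\begin{equation}\label{eq:ftc}
\E\,\langle\Grad(\bw,\bz),\by-\bx\rangle=F(\by)-F(\bx)
\qquad\text{for $\bw$ uniform on the segment $[\bx,\by]$.}
\end{equation}

\subsection{$(\delta,\epsilon)$-Stationary Points}

\begin{Definition}\label{def:stat}
Let $\|\nabla F(\bx)\|_\delta$ be the infimum of $\|\frac1n\sum_{i=1}^n\nabla F(\by_i)\|$ over all finite lists $\by_1,\dots,\by_n$ that have mean $\bx$ and lie within distance $\delta$ of $\bx$. We call $\bx$ \textbf{$(\delta,\epsilon)$-stationary} if $\|\nabla F(\bx)\|_\delta\le\epsilon$.
\end{Definition}

Points are counted with multiplicity, as they are in the proofs of \citet{cmo}. The condition on the mean makes this notion stricter than Goldstein's, which allows any convex combination of nearby gradients. Our upper bound is for the stricter notion, and our lower bound holds for both.

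\subsection{Related Work}\label{sec:related}

\paragraph{Upper bounds.}
The use of \eqref{eq:ftc} in this problem is due to \citet{zhang}, whose stochastic rate has $\epsilon^{-4}$ in place of $\epsilon^{-3}$. With exact gradients and function values, one can test directly whether a step decreases $F$ \citep{zhang,davis,psz}. The proofs of the optimal stochastic rate that we know all pass through the online-to-non-convex conversion of \citet{cmo}. Later variants use discounted regret and a relaxed notion of stationarity \citep{zc,amc}. From \citet{cmo} we retain the epochs of $T$ steps of length at most $\delta/T$, the averaged output, and the variance estimate for the noise.

The function $\sqrt{c^2+\|\mom\|^2}$ on which our argument rests is not new. It is the relativistic kinetic energy, which has been used to design momentum methods \citep{franca,ws}. In online learning it is a smoothed-norm potential \citep{alst}, and our step is a close relative of the minimax strategy of \citet{abrt}. For matrix problems, \citet{jiang} and \citet{lt} feed learners based on smoothing into the conversion. Our observation is that adding this function to $F$ proves the theorem directly, so that the conversion can be dropped. Remark~\ref{rem:regret} gives the exact relation to regret.

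\paragraph{Lower bounds.}
We borrow two ideas: a chain of gated terms whose derivatives cannot cancel \citep{carmon}, and an oracle that reveals the next link only when a rare coin comes up \citep{arjevani}. Those papers, and \citet{cmo} after them, handle randomized algorithms by a random rotation \citep[see][]{woodworth}. Since a rotation only defeats bounded queries, they also compose with a shrinking map and add a regularizer. Our construction removes all three devices. Comparison with a run that cannot see the undiscovered links is a standard technique \citep[see, e.g.,][]{lp}.

Two recent constructions also divide the coordinates into blocks. \citet[Lemma~D.1]{hu} treat smooth objectives with bounded gradients, using correlations between the blocks and random sign vectors. \citet{kornowski} proves the $\Omega(\epsilon^{-3}\delta^{-1})$ bound even for exact gradients, by a more intricate construction, for zero-respecting algorithms. As in that paper, we rule out stationarity by exhibiting one direction that correlates with all nearby gradients.

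\section{Descent from an Energy Inequality}\label{sec:upper}

\citet{goldstein} observed that if all averages of gradients near $\bx$ have norm at least $\epsilon$, then some step of length $\delta$ decreases $F$ by $\delta\epsilon$. We prove a version of this statement that can be carried out with stochastic gradients.

Think of a particle that starts at rest and whose momentum $\mom$ is the sum of the gradients it has seen. Give it the kinetic energy $r=\sqrt{TG^2+\|\mom\|^2}$, and move it with velocity $-\mom/r$. Its speed is below one, so it stays near its starting point. Up to a small error, it can gain kinetic energy only by descending. Hence either $F$ decreases or the gradients have a small sum. Algorithm~\ref{alg:epoch} and Theorem~\ref{thm:descent} make this precise.

\begin{algorithm}[ht]
\caption{One Epoch}\label{alg:epoch}
\begin{algorithmic}
\STATE \textbf{Input:} starting point $\bx_0$, radius $\delta$, gradient bound $G$, number of steps $T$
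\STATE Set $\mom_0=\mathbf{0}$ and $r_0=G\sqrt T$
\FOR{$t=1,\dots,T$}
\STATE Set $\bx_t=\bx_{t-1}-\frac{\delta}{T}\,\mom_{t-1}/r_{t-1}$
\STATE Draw $\bw_t$ uniformly from $[\bx_{t-1},\bx_t]$ and query $\bg_t=\Grad(\bw_t,\bz_t)$
\STATE Set $\mom_t=\mom_{t-1}+\bg_t$ and $r_t=\sqrt{TG^2+\|\mom_t\|^2}$
\ENDFOR
\STATE \textbf{Return} the endpoint $\bx_T$ and the mean $\overline{\bw}=\frac1T\sum_{t=1}^T\bw_t$
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:descent}
Let $F$ be well-behaved. Run Algorithm~\ref{alg:epoch} from a possibly random point $\bx_0$, and suppose that $\E\|\bg_t\|^2\le G^2$ for all $t$. Then
\[
\E\|\nabla F(\overline{\bw})\|_\delta
\le\E\left\|\frac1T\sum_{t=1}^T\nabla F(\bw_t)\right\|
\le\frac{\E[F(\bx_0)-F(\bx_T)]}{\delta}+\frac{5G}{2\sqrt T}~.
\]
\end{Theorem}

\begin{proof}
The points $\bw_t$ lie on a path of length at most $\delta$. They are therefore within $\delta$ of each other, and hence of their mean. This gives the first inequality.

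For the second, $(r_t-r_{t-1})^2\ge0$ gives
\begin{equation}\label{eq:step}
r_t-r_{t-1}\le\frac{r_t^2-r_{t-1}^2}{2r_{t-1}}
=\left\langle\bg_t,\frac{\mom_{t-1}}{r_{t-1}}\right\rangle+\frac{\|\bg_t\|^2}{2r_{t-1}}~.
\end{equation}
By \eqref{eq:ftc}, the inner product has conditional mean $\frac T\delta(F(\bx_{t-1})-F(\bx_t))$ given the past. Since $r_{t-1}\ge G\sqrt T$, the last term has mean at most $G/(2\sqrt T)$. Summing over $t$ and using $r_0=G\sqrt T$, we get
\begin{equation}\label{eq:energy}
\E\|\mom_T\|\le\E[r_T]\le\frac T\delta\,\E[F(\bx_0)-F(\bx_T)]+\frac32G\sqrt T~.
\end{equation}
The errors $\bg_t-\nabla F(\bw_t)$ are martingale differences with second moment at most $G^2$, so $\E\|\mom_T-\sum_t\nabla F(\bw_t)\|\le G\sqrt T$. Add this to \eqref{eq:energy} and divide by $T$.
\end{proof}

\subsection{Guarantees for Non-Smooth Non-Convex Functions}

The upper bound follows by chaining epochs together.

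\begin{Corollary}\label{cor:main}
Let $F$ be well-behaved with $F(\bx_0)-\inf F\le\gamma$. Run $K$ epochs, the first from $\bx_0$ and each later one from the previous endpoint, and suppose that every queried gradient has $\E\|\bg\|^2\le G^2$. Let $\hat\bw$ be the mean returned by a uniformly random epoch. Then
\begin{equation}\label{eq:main}
\E\|\nabla F(\hat\bw)\|_\delta\le\frac{\gamma}{\delta K}+\frac{5G}{2\sqrt T}~.
\end{equation}
In particular, given a budget of $N$ queries, the choice $T=\min(\lceil(GN\delta/\gamma)^{2/3}\rceil,N)$, $K=\lfloor N/T\rfloor$ yields
\begin{equation}\label{eq:budget}
\E\|\nabla F(\hat\bw)\|_\delta\le\frac{2\gamma}{\delta N}
+\frac92\max\left(\frac{G^{2/3}\gamma^{1/3}}{(N\delta)^{1/3}},\frac{G}{\sqrt N}\right).
\end{equation}
\end{Corollary}

The rate can be read off from \eqref{eq:main}: accuracy $\epsilon$ is reached after $K=\lceil2\gamma/(\delta\epsilon)\rceil$ epochs of $T=\lceil25G^2/\epsilon^2\rceil$ queries. We include \eqref{eq:budget} for comparison with Corollary~9 of \citet{cmo}, where the two terms in the maximum carry the constants $5$ and $6$.

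\begin{proof}
Average Theorem~\ref{thm:descent} over the epochs. The decreases of $F$ telescope to at most $\gamma$, which proves \eqref{eq:main}. For \eqref{eq:budget}, put $\tau=(GN\delta/\gamma)^{2/3}$ and $A=G/\sqrt\tau=\gamma\tau/(\delta N)$, so that $A$ is the first term in the maximum. From $K\ge N/(2T)$ and $T\le\tau+1$ we get $\gamma/(\delta K)\le2A+2\gamma/(\delta N)$. From $T\ge\min(\tau,N)$ we get $G/\sqrt T\le\max(A,G/\sqrt N)$.
\end{proof}

\begin{remark}[Other step rules]\label{rem:regret}
\citet{cmo} allow the steps to be chosen by any online learner that plays in the ball of radius $D=\delta/T$ and has expected worst-case regret at most $DG\sqrt T$ per epoch, on average. That version also follows. The worst-case regret of an epoch is $R=\sum_t\langle\bg_t,\bx_t-\bx_{t-1}\rangle+D\|\mom_T\|$, so \eqref{eq:ftc} gives $D\,\E\|\mom_T\|=\E[F(\bx_0)-F(\bx_T)]+\E[R]$. Their hypothesis thus supplies \eqref{eq:energy} on average over the epochs, and the rest of the proof is unchanged. Conversely, the sum of \eqref{eq:step} over $t$ can be read as a regret bound for our steps.
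\end{remark}

\begin{remark}[Non-differentiable objectives]
Suppose that $F:\R^d\to\R$ is only $G$-Lipschitz, and that the oracle is unbiased wherever $\nabla F$ exists. The usual perturbation applies: add to each $\bw_t$ an independent vector $\boldsymbol\zeta$, uniform in a ball of arbitrarily small radius $\kappa$. By the theorems of Rademacher and Fubini, \eqref{eq:ftc} then holds with $\E F(\cdot+\boldsymbol\zeta)$ in place of $F$ on the right. The same proof bounds $\E\|\nabla F(\hat\bw)\|_{\delta+2\kappa}$ by the right side of \eqref{eq:main}, with $\gamma+\kappa G$ in place of $\gamma$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

We now show that Corollary~\ref{cor:main} is optimal. A \emph{randomized algorithm with $N$ queries} produces points $\bx_1,\dots,\bx_{N+1}$, each a measurable function of a random seed and of the earlier oracle answers. It queries the first $N$ points and outputs the last. There is no restriction on the norm or the support of these points.

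\begin{Theorem}\label{thm:lower}
Suppose that $\gamma\ge300\,\delta\epsilon$ and $G\ge15\sqrt{\epsilon\gamma/\delta}$. For some $d$, there is a distribution over $G$-Lipschitz $C^\infty$ functions $F:\R^d\to\R$ with $F(\mathbf0)-\inf F\le\gamma$, each with a stochastic gradient oracle satisfying $\E\|\Grad(\bx,\bz)\|^2\le G^2$ for all $\bx$, such that every randomized algorithm with $N\le10^{-9}\,G^2\gamma/(\delta\epsilon^3)$ queries has
\[
\E\|\nabla F(\bx_{N+1})\|_\delta>\epsilon~.
\]
\end{Theorem}

This covers the range treated in Appendix~F of \citet{cmo}. They assume $G\ge11\sqrt{2\epsilon\gamma/\delta}$, and the smooth lower bound that they invoke requires $\gamma\ge29952\,\delta\epsilon$.\footnote{Some lower bound on $\gamma$ is unavoidable. Let $G=n\epsilon/2$ and $\gamma=\delta\epsilon/(2n)$ for a large integer $n$. A minimizer $\by$ of $F+\frac\epsilon2\|\cdot\|$ has $\|\nabla F(\by)\|\le\epsilon/2$ and $\|\by\|\le\delta/n$. Then $n$ copies of $\by$ and one copy of $-n\by$ show that the origin is already $(\delta,\epsilon)$-stationary, although $G^2\gamma/(\delta\epsilon^3)=n/8$.}

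The construction mirrors \eqref{eq:main}. The algorithm must find $K\approx\gamma/(\delta\epsilon)$ hidden targets in order, and it must wait about $1/p\approx G^2/\epsilon^2$ queries for each one.

\subsection{The Hard Instance}

Fix integers $K,M\ge1$ and a probability $0<p\le1/K$. Write $\bx=(\bx^1,\dots,\bx^K)$ with blocks $\bx^k\in\R^M$, and choose \emph{targets} $\bu^1,\dots,\bu^K\in\{8\be_1,\dots,8\be_M\}$, where the $\be_i$ are the standard basis vectors. Let $\rho(\bv)=\sqrt{1+\|\bv\|^2}$. Let $\theta:\R\to[0,1]$ be a non-increasing, $1$-Lipschitz, $C^\infty$ function that equals $1$ on $(-\infty,3]$ and $0$ on $[5,\infty)$. For $1\le k\le K$, define
\[
\psi_k(\bx)=\theta(\|\bx^k-\bu^k\|),\qquad
h_k(\bx)=\rho(\bx^k-\bu^k)-\rho(\bx^k)-8,
\]
and set $\psi_0=1$ and $h_{K+1}=0$. Since $\rho$ is $1$-Lipschitz, $-16\le h_k\le0$. The hard function is
\[
\Phi=\sum_{k=0}^{K}f_k,\qquad\text{where}\quad
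f_0(\bx)=\sum_{k=1}^K\rho(\bx^k)\quad\text{and}\quad f_k=\psi_{k-1}h_k\ \ (1\le k\le K+1).
\]
In words, block $k$ sits in a bowl centered at the origin until block $k-1$ approaches its target. The gate $\psi_{k-1}$ then opens, and replaces this bowl by a lower one centered at $\bu^k$.

Let $\prog(\bx)$ be the largest $k$ with $\|\bx^k-\bu^k\|<5$, or $0$ if there is none. The oracle tosses a coin $z\sim\mathrm{Bernoulli}(p)$ and returns
\begin{equation}\label{eq:oracle}
\Grad_\Phi(\bx,z)=\sum_{k=0}^{\ell}\nabla f_k(\bx)+\frac zp\,\nabla f_{\ell+1}(\bx),
\qquad\ell=\prog(\bx).
\end{equation}

\begin{Lemma}\label{lem:instance}
For every choice of targets:
\begin{enumerate}
\item $\Phi$ is $C^\infty$ and $\Phi(\mathbf0)-\inf\Phi\le8K$.
\item $\E[\Grad_\Phi(\bx,z)]=\nabla\Phi(\bx)$ and $\E\|\Grad_\Phi(\bx,z)\|^2\le25^2/p$ for all $\bx$.
\item If $\prog(\bx)<K$, every convex combination of gradients of $\Phi$ taken within distance $1$ of $\bx$ has norm at least $1/4$.
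\end{enumerate}
\end{Lemma}

\begin{proof}
1. The gates are smooth because $\theta$ is constant near $0$. The function $\Phi$ is the sum of the $K$ terms
\[
\rho(\bx^k)+\psi_{k-1}h_k=(1-\psi_{k-1})\,\rho(\bx^k)+\psi_{k-1}\,\bigl(\rho(\bx^k-\bu^k)-8\bigr).
\]
The left side is at most $1$ at the origin, and the right side is at least $-7$ everywhere.

2. For $k>\ell$, both $\psi_k$ and $\nabla\psi_k$ vanish at $\bx$, so $\nabla f_{k+1}(\bx)=\mathbf0$. Hence \eqref{eq:oracle} is unbiased. The gradient with respect to block $k$ is
\begin{equation}\label{eq:block}
\nabla_k\Phi=(1-\psi_{k-1})\nabla\rho(\bx^k)+\psi_{k-1}\nabla\rho(\bx^k-\bu^k)+h_{k+1}\nabla_k\psi_k~,
\end{equation}
which has norm at most $1+16$. Similarly $\|\nabla f_{\ell+1}\|\le2+16$. The second moment is therefore
\[
\|\nabla\Phi\|^2+(1/p-1)\|\nabla f_{\ell+1}\|^2\le17^2K+18^2/p\le25^2/p~.
\]

3. Let $k$ be the first index for which $s=\|\bx^k-\bu^k\|$ exceeds $2$. It exists because $\|\bx^K-\bu^K\|\ge5$. Let $\bn=(\bx^k-\bu^k)/s$. Take any $\by$ with $\|\by-\bx\|\le1$, and put $\bv=\by^k-\bu^k$. The choice of $k$ ensures $\psi_{k-1}(\by)=1$, so \eqref{eq:block} becomes
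\[
\nabla_k\Phi(\by)=\left(\frac1{\rho(\bv)}+\frac{h_{k+1}(\by)\,\theta'(\|\bv\|)}{\|\bv\|}\right)\bv~.
\]
Here $h_{k+1}\theta'\ge0$, $\rho(\bv)\le s+2$ and $\langle\bv,\bn\rangle\ge s-1$. Thus $\langle\nabla_k\Phi(\by),\bn\rangle\ge\frac{s-1}{s+2}\ge\frac14$. The unit vector $\bn$ does not depend on $\by$, so the inequality passes to convex combinations.
\end{proof}

\subsection{Hiding the Targets}

The $M$ candidates for a target are at distance $8\sqrt2>10$ from one another. So a block of a query, however large, is within distance $5$ of at most one of them. This is the only geometric fact needed to defeat randomized algorithms.

\begin{Lemma}\label{lem:hide}
Let $N\le K/(4p)$ and $M\ge4K(N+1)$, and draw the targets independently and uniformly. For any randomized algorithm with $N$ queries to $\Grad_\Phi$, we have $\prog(\bx_{N+1})<K$ with probability at least $1/2$.
\end{Lemma}

\begin{proof}
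Condition on the seed and on the coins $z_1,\dots,z_N$, and let $c_t=z_1+\dots+z_{t-1}$. Consider a \emph{blind} oracle that answers query $t$ by formula \eqref{eq:oracle}, except that it computes $\ell$ from the blocks $k\le c_t$ alone. Its $t$th answer depends only on the query and on the targets $\bu^k$ with $k\le c_t+z_t=c_{t+1}$. Let $\by_1,\dots,\by_{N+1}$ be the points that the algorithm produces against the blind oracle. By induction, $\by_t$ is a function of the targets $\bu^k$ with $k\le c_t$.

For $k>c_t$, the target $\bu^k$ is therefore independent of $\by_t$, and $\|\by_t^k-\bu^k\|<5$ has probability at most $1/M$. By a union bound over $t$ and $k$, with probability at least $3/4$ we have $\prog(\by_t)\le c_t$ for all $t\le N+1$. On this event the blind oracle gives the true answer at every step. So $\bx_t=\by_t$ for all $t$, and $\prog(\bx_{N+1})\le c_{N+1}$.

Finally, remove the conditioning. Markov's inequality gives $\Pr[c_{N+1}\ge K]\le Np/K\le1/4$.
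\end{proof}

It remains to rescale.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $K=\lfloor\gamma/(300\delta\epsilon)\rfloor$ and $p=(250\epsilon/G)^2$. The hypotheses give $1\le K\le1/p$ and
\[
\frac K{4p}\ge\frac{G^2\gamma}{600\cdot4\cdot250^2\,\delta\epsilon^3}\ge N~.
\]
Take $M=\lceil K^2/p\rceil+4K$, draw the targets as in Lemma~\ref{lem:hide}, and define
\[
F(\bx)=10\epsilon\delta\,\Phi(\bx/\delta),\qquad
\Grad(\bx,z)=10\epsilon\,\Grad_\Phi(\bx/\delta,z).
\]
By Lemma~\ref{lem:instance}, $F$ is $C^\infty$ with $F(\mathbf0)-\inf F\le80K\delta\epsilon\le\gamma$, and the oracle is unbiased with second moment at most $(250\epsilon)^2/p=G^2$. In particular, $F$ is $G$-Lipschitz. An algorithm for $F$ is, after rescaling, an algorithm for $\Phi$. So Lemma~\ref{lem:hide} gives $\prog(\bx_{N+1}/\delta)<K$ with probability at least $1/2$. On that event $\|\nabla F(\bx_{N+1})\|_\delta\ge10\epsilon/4$, by part 3 of Lemma~\ref{lem:instance}. The expectation is thus at least $5\epsilon/4$.
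\end{proof}

\section{Conclusion}

We have given elementary proofs of both halves of the $\Theta(G^2\gamma\,\epsilon^{-3}\delta^{-1})$ rate of \citet{cmo}. In each half the rate appears as the same product: $\gamma/(\delta\epsilon)$ moves of length about $\delta$, at a cost of $G^2/\epsilon^2$ gradients per move. We have not revisited their coordinate-wise bounds or their faster rates for deterministic smooth objectives, where the freedom to change the online learner is put to real use.

Our lower bound shares the condition $G\gtrsim\sqrt{\epsilon\gamma/\delta}$ with those of \citet{cmo} and \citet{kornowski}. In our proof it enters at one place only: each of the $K$ blocks contributes to $\|\nabla\Phi\|^2$, which is why we need $K\le1/p$. It would be interesting to know whether the same rate is optimal for smaller $G$.

\begin{thebibliography}{99}

\bibitem[Abernethy et~al.(2008)]{abrt}
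J.~Abernethy, P.~L. Bartlett, A.~Rakhlin, and A.~Tewari.
Optimal strategies and minimax lower bounds for online convex games. In \emph{COLT}, 2008.

\bibitem[Abernethy et~al.(2014)]{alst}
J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari.
Online linear optimization via smoothing. In \emph{COLT}, 2014.

\bibitem[Ahn et~al.(2024)]{amc}
K.~Ahn, G.~Magakyan, and A.~Cutkosky.
General framework for online-to-nonconvex conversion: Schedule-free SGD is also effective for nonconvex optimization. arXiv:2411.07061, 2024.

\bibitem[Arjevani et~al.(2023)]{arjevani}
Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth.
Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199, 2023. arXiv:1912.02365.

\bibitem[Carmon et~al.(2020)]{carmon}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford.
Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.

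\bibitem[Cutkosky et~al.(2023)]{cmo}
A.~Cutkosky, H.~Mehta, and F.~Orabona.
Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In \emph{ICML}, 2023. Numbering follows arXiv:2302.03775.

\bibitem[Davis et~al.(2022)]{davis}
D.~Davis, D.~Drusvyatskiy, Y.~T. Lee, S.~Padmanabhan, and G.~Ye.
A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. In \emph{NeurIPS}, 2022.

\bibitem[Fran\c{c}a et~al.(2020)]{franca}
G.~Fran\c{c}a, J.~Sulam, D.~P. Robinson, and R.~Vidal.
Conformal symplectic and relativistic optimization. In \emph{NeurIPS}, 2020.

\bibitem[Ghadimi and Lan(2013)]{ghadimi}
S.~Ghadimi and G.~Lan.
Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23, 2013.

\bibitem[Goldstein(1977)]{goldstein}
A.~A. Goldstein.
Optimization of Lipschitz continuous functions. \emph{Mathematical Programming}, 13, 1977.

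\bibitem[Hu and Simchi-Levi(2026)]{hu}
H.~Hu and D.~Simchi-Levi.
Optimizing the preconditioner: A black-box online-to-nonconvex conversion with static regret minimization oracles. arXiv:2607.17607, 2026.

\bibitem[Jiang et~al.(2026)]{jiang}
R.~Jiang, Z.~Mhammedi, M.~Mohri, and A.~Mokhtari.
Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232, 2026.

\bibitem[Kornowski(2026)]{kornowski}
G.~Kornowski.
The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

\bibitem[Kornowski and Shamir(2021)]{ks}
G.~Kornowski and O.~Shamir.
Oracle complexity in nonsmooth nonconvex optimization. In \emph{NeurIPS}, 2021.

\bibitem[Li and Pan(2026)]{lp}
J.~Li and S.~Pan.
Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.

\bibitem[Li and Tsuchiya(2026)]{lt}
M.~Li and T.~Tsuchiya.
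Muon with finite Newton--Schulz: The smoothing benefit in nonsmooth nonconvex optimization. arXiv:2608.26288, 2026.

\bibitem[Padmanabhan et~al.(2026)]{psz}
S.~Padmanabhan, Z.~Song, and Z.~Zhang.
A parameter-free anytime algorithm for Goldstein stationarity. arXiv:2612.10233, 2026.

\bibitem[Williamson and Stillfjord(2024)]{ws}
M.~Williamson and T.~Stillfjord.
Almost sure convergence of stochastic Hamiltonian descent methods. arXiv:2406.16649, 2024.

\bibitem[Woodworth and Srebro(2017)]{woodworth}
B.~Woodworth and N.~Srebro.
Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.

\bibitem[Zhang et~al.(2020)]{zhang}
J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, and A.~Jadbabaie.
Complexity of finding stationary points of nonconvex nonsmooth functions. In \emph{ICML}, 2020.

\bibitem[Zhang and Cutkosky(2024)]{zc}
Q.~Zhang and A.~Cutkosky.
Random scaling and momentum for non-smooth non-convex optimization. arXiv:2405.09742, 2024.

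\end{thebibliography}

\end{document}
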